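# A short proof of the optimum parameter theorem for the MAOR method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song (1997) gave the optimum parameters and the optimum spectral radius of the modified AOR (MAOR) method for a two-cyclic system $Ax=b$ whose Jacobi eigenvalues are real and of modulus less than one. We derive the optimum value and all optimum parameters from a single chain of triangle inequalities. The optimum of the MSOR method, which the original proof takes as an input, comes out as a by-product. The theorem is obtained for the virtual spectral radius in all cases, and for the spectral radius unless the diagonal blocks have different orders $n_1,n_2$ and zero is a Jacobi eigenvalue of algebraic multiplicity exactly $|n_1-n_2|$. In that remaining case the published formula is false, and we determine the true optimum.

*Keywords:* Two-cyclic matrix; MAOR method; MSOR method; Optimum parameter; Spectral radius

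*AMS classification:* 65F10

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b,\qquad A=\begin{pmatrix}D_1&-H\\-K&D_2\end{pmatrix}\in\mathbb C^{n\times n},\tag{1.1}$$

where $D_1$ and $D_2$ are nonsingular, of orders $n_1,n_2\geqslant1$. They are usually diagonal, but we do not need this.

The modified SOR (MSOR) method [10, Ch. 8] relaxes the two block rows of (1.1) with separate factors $\omega_1,\omega_2$. The best choice of these factors was studied in [8, 3, 9, 5]. In [4] a third parameter $\gamma$ was added, which gives the modified AOR (MAOR) method, and its optimization was left open.

In [7, Theorem 4.2] Song treated this problem for Jacobi eigenvalues in $(-1,1)$. That is the theorem proved here; the convergence criteria in [7, Section 3] are independent of it. Song bounds the roots of a quadratic by distinguishing cases, first by the size of its constant term and then by the size of $\omega_1\omega_2$, and by estimating the explicit root formula. That the bound is attained is deduced from the MSOR theorem [7, Theorem 4.1], for whose proof the reader is referred to the argument of [9].

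In this paper we evaluate the quadratic at $\lambda=1$ and apply the triangle inequality. One line, (3.4) below, shows that any parameters which do at least as well as the claimed optimum must produce a prescribed double root at each end of the spectrum. This gives the lower bound and its equality case together, and attainment follows by taking convex combinations. No root formula, root location criterion or MSOR theory is needed, and the parameters may be complex.

The idea of bounding the roots of a characteristic polynomial through its value at $1$ is taken from Arjevani, Shalev-Shwartz and Shamir [2] (see also [1, Section 4.1]), who used it for stationary optimization algorithms. The identity (2.3) to which we apply it appears in [7] as a relation between coefficients, and so does the constant $\kappa$ of Section 3. The attainment step is the familiar computation for optimum SOR [10] and for the heavy ball method [6]. Our contribution is to combine these into a proof of the whole MAOR theorem, and to correct its statement.

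The correction concerns the first step of the proof in [7], which identifies the spectral radius with the largest root modulus of a family of quadratics. We call the latter quantity the virtual spectral radius. The identification can fail for the matrices which we call unbalanced. Section 3 proves Song's theorem for the virtual spectral radius, and for the spectral radius when $A$ is balanced. Section 4 shows that the published value is too large for every unbalanced matrix satisfying the hypotheses, and gives the right one.

Throughout, $\sigma(B)$ and $\rho(B)$ are the spectrum and the spectral radius of a matrix $B$.

## 2. MAOR method

Put $F=D_1^{-1}H$, $G=D_2^{-1}K$ and

$$L=\begin{pmatrix}0&0\\G&0\end{pmatrix},\qquad U=\begin{pmatrix}0&F\\0&0\end{pmatrix},\qquad \Omega=\operatorname{diag}(\omega_1I_{n_1},\omega_2I_{n_2}).$$

For parameters $\omega_1,\omega_2\neq0$ and $\gamma$, the MAOR iteration matrix is

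$$\mathscr L_{\omega_1,\omega_2,\gamma}=(I-\gamma L)^{-1}[I-\Omega+(\omega_2-\gamma)L+\omega_1U].\tag{2.1}$$

The choice $\gamma=\omega_2$ is the MSOR method, and $\mathscr L_{1,1,0}=L+U$ is the Jacobi matrix $J$. Everything below holds whether the parameters range over $\mathbb R$ or over $\mathbb C$.

Define the monic quadratic

$$p_\mu(\lambda)=(\lambda+\omega_1-1)(\lambda+\omega_2-1)-\omega_1(\gamma\lambda+\omega_2-\gamma)\mu^2.\tag{2.2}$$

It depends affinely on $\mu^2$, and

$$p_\mu(1)=\omega_1\omega_2(1-\mu^2).\tag{2.3}$$

Let $k=1$, $C=GF$ if $n_1\geqslant n_2$, and $k=2$, $C=FG$ otherwise. The order of $C$ is $m=\min\{n_1,n_2\}$. Write its eigenvalues as $\mu_1^2,\dots,\mu_m^2$, and let $d=|n_1-n_2|$. The following lemma is the eigenvalue relation of [4], with the multiplicities recorded.

**Lemma 2.1.** *We have*

$$\det(\lambda I-\mathscr L_{\omega_1,\omega_2,\gamma})=(\lambda+\omega_k-1)^d\prod_{j=1}^m p_{\mu_j}(\lambda).\tag{2.4}$$

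*In particular, $\det(\lambda I-J)=\lambda^d\prod_{j=1}^m(\lambda^2-\mu_j^2)$.*

**Proof.** Let $x_i=\lambda+\omega_i-1$ and $y=\gamma\lambda+\omega_2-\gamma$. Since $\det(I-\gamma L)=1$, the left side of (2.4) is

$$\det\begin{pmatrix}x_1I&-\omega_1F\\-yG&x_2I\end{pmatrix}=x_k^{\,d}\det(x_1x_2I-\omega_1yC).$$

This equality follows by eliminating the block $x_kI$ when $x_k\ne0$, and by continuity when $x_k=0$. Its right side is the product in (2.4). ∎

**Definition 2.1.** (a) For a finite nonempty set $S$, let $\rho_S=\rho_S(\omega_1,\omega_2,\gamma)$ be the largest modulus of a root of any $p_\mu$ with $\mu\in S$. We call $\rho_{\sigma(J)}$ the *virtual spectral radius*.

(b) The matrix $A$ is *unbalanced* if $d>0$ and $C$ is nonsingular, and *balanced* otherwise.

If $A$ is balanced, then either $d=0$, or some $\mu_j$ is zero and $1-\omega_k$ is already a root of $p_{\mu_j}$. Hence Lemma 2.1 gives

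$$\rho(\mathscr L_{\omega_1,\omega_2,\gamma})=\rho_{\sigma(J)}\qquad\text{for balanced }A.\tag{2.5}$$

## 3. Optimum parameters

For a finite nonempty set $S\subset(-1,1)$ put

$$\underline\mu=\min_{\mu\in S}|\mu|,\qquad\bar\mu=\max_{\mu\in S}|\mu|,\qquad u=\sqrt{1-\underline\mu^2},\qquad v=\sqrt{1-\bar\mu^2},$$

$$\beta=\frac{u-v}{u+v},\qquad \omega_{1b}=1+\left(\frac{\bar\mu-\underline\mu}{u+v}\right)^2,\qquad \omega_{2b}=1+\left(\frac{\bar\mu+\underline\mu}{u+v}\right)^2.\tag{3.1}$$

Then $0\leqslant\beta<1$, and with $\kappa=4/(u+v)^2$ we have

$$(1-\beta)^2=\kappa v^2,\qquad(1+\beta)^2=\kappa u^2.\tag{3.2}$$

Song's theorem is the case $S=\sigma(J)$ of the following statement.

**Theorem 3.1.** *Let $S\subset(-1,1)$ be finite and nonempty. The minimum of $\rho_S$ over $\omega_1,\omega_2,\gamma$ is $\beta$, and it is attained at exactly the following parameters.*

(a) *If $\bar\mu=\underline\mu=0$: $\ \omega_1=\omega_2=1$, with any $\gamma$.*

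(b) *If $\bar\mu=\underline\mu>0$: any $\omega_2\ne0$, with*

$$\omega_1=\frac1{\omega_2(1-\bar\mu^2)},\qquad\gamma=\omega_2(2-\omega_2)+\frac{(1-\omega_2)^2}{\bar\mu^2}.$$

(c) *If $\bar\mu>\underline\mu$: $\ \{\omega_1,\omega_2\}=\{\omega_{1b},\omega_{2b}\}$ and $\gamma=\omega_2$.*

*In particular, let $\sigma(J)\subset(-1,1)$ and $S=\sigma(J)$. Then these conclusions hold for the virtual spectral radius and, if $A$ is balanced, for $\rho(\mathscr L_{\omega_1,\omega_2,\gamma})$.*

**Proof.** We show that $\rho_S\leqslant\beta$ implies

$$p_{\bar\mu}(\lambda)=(\lambda-\beta)^2,\qquad p_{\underline\mu}(\lambda)=(\lambda+\beta)^2,\tag{3.3}$$

that (3.3) implies $\rho_S=\beta$, and that the solutions of (3.3) are the parameters listed. Together with (2.5), this proves the theorem.

*Step 1.* Suppose that $\rho_S\leqslant\beta$. Each root $z$ of $p_{\bar\mu}$ or $p_{\underline\mu}$ then satisfies $1-\beta\leqslant|1-z|\leqslant1+\beta$, with equality on the left only for $z=\beta$ and on the right only for $z=-\beta$. A monic quadratic with roots $z_1,z_2$ has the value $(1-z_1)(1-z_2)$ at $1$. So (2.3) and (3.2) give

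$$\kappa=\frac{(1-\beta)^2}{v^2}\leqslant\frac{|p_{\bar\mu}(1)|}{v^2}=|\omega_1\omega_2|=\frac{|p_{\underline\mu}(1)|}{u^2}\leqslant\frac{(1+\beta)^2}{u^2}=\kappa.\tag{3.4}$$

Both inequalities are therefore equalities, and (3.3) follows.

*Step 2.* Suppose that (3.3) holds. Since $p_\mu$ is affine in $\mu^2$, each $p_\mu$ with $\mu\in S$ is a convex combination of the two squares in (3.3). It thus equals $\lambda^2-2\beta\lambda\cos\theta+\beta^2$ for some real $\theta$, and its roots are $\beta e^{\pm i\theta}$. Hence $\rho_S=\beta$.

*Step 3.* A monic quadratic is determined by its values at $1$ and $0$. So (3.3) is equivalent to

$$\omega_1\omega_2=\kappa,\qquad(\omega_1-1)(\omega_2-1)+\omega_1(\gamma-\omega_2)\mu^2=\beta^2\quad\text{for }\mu=\underline\mu,\ \bar\mu.\tag{3.5}$$

In case (b) we have $\beta=0$, and (3.5) says that $1/\omega_1=\omega_2(1-\bar\mu^2)$ and $\gamma=\omega_2+(1-1/\omega_1)(1-\omega_2)/\bar\mu^2$. Substituting the first formula into the second gives (b).

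In case (a) the parameter $\gamma$ drops out of (3.5). In case (c) the equations for $\underline\mu$ and $\bar\mu$ force $\gamma=\omega_2$. What remains in both cases is

$$\omega_1\omega_2=\kappa,\qquad(\omega_1-1)(\omega_2-1)=\beta^2.\tag{3.6}$$

These equations fix the product and the sum of $\omega_1,\omega_2$, so they have just one solution up to order. That solution is $\omega_{1b},\omega_{2b}$, because

$$(\omega_{1b}-1)(\omega_{2b}-1)=\frac{(u^2-v^2)^2}{(u+v)^4}=\beta^2,\qquad \omega_{1b}\omega_{2b}=1+\beta^2+\frac{2(2-u^2-v^2)}{(u+v)^2}=\kappa.$$

In case (a) both numbers equal $1$. ∎

For $\gamma=\omega_2$ the system (3.5) reduces to (3.6) in all three cases, and the solution of (3.6) did not depend on the case. We have therefore also proved the MSOR theorem (cf. [9] and [7, Theorem 4.1]).

**Corollary 3.2.** *Let $S\subset(-1,1)$ be finite and nonempty, and let $\gamma=\omega_2$. Then $\rho_S\geqslant\beta$, with equality if and only if $\{\omega_1,\omega_2\}=\{\omega_{1b},\omega_{2b}\}$.*

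**Remark 3.1.** Step 2 applies to every real $\mu$ with $\underline\mu\leqslant|\mu|\leqslant\bar\mu$. The results are thus unchanged if the virtual spectral radius is defined by maximizing over this whole range.

## 4. Unbalanced matrices

If $A$ is unbalanced, then zero is an eigenvalue of $J$, but it contributes only one of the two linear factors of $p_0$ to (2.4). This changes the optimum.

**Example 4.1.** Let $n_1=2$, $n_2=1$ and

$$A=\begin{pmatrix}2&0&-1\\0&2&-1\\-1&-1&2\end{pmatrix}.$$

Then $\sigma(J)=\{0,\pm1/\sqrt2\}$, so [7, Theorems 4.1 and 4.2] give $3-2\sqrt2>0$ as the least spectral radius. However,

$$\mathscr L_{1,2,2}=\begin{pmatrix}0&0&1/2\\0&0&1/2\\0&0&0\end{pmatrix}$$

has spectral radius zero.

The correct rule is to discard the zero eigenvalue and to assign the smaller relaxation factor to the larger block.

**Theorem 4.1.** *Let $A$ be unbalanced, with larger diagonal block $D_k$, and let $\sigma(J)\subset(-1,1)$. Form the quantities (3.1) from $S=\sigma(J)\setminus\{0\}$. Then the minimum of $\rho(\mathscr L_{\omega_1,\omega_2,\gamma})$ is $\beta$, and it is attained only at*

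$$\omega_k=\omega_{1b},\qquad\omega_{3-k}=\omega_{2b},\qquad\gamma=\omega_2.\tag{4.1}$$

**Proof.** By Lemma 2.1 and Theorem 3.1,

$$\rho(\mathscr L_{\omega_1,\omega_2,\gamma})=\max\{\rho_S,\ |\omega_k-1|\}\geqslant\beta.$$

Equality forces $\gamma=\omega_2$. For $\bar\mu>\underline\mu$ this is Theorem 3.1(c). For $\bar\mu=\underline\mu$ we have $\beta=0$, hence $\omega_k=1$, and (3.5) gives $\omega_1(\gamma-\omega_2)\bar\mu^2=0$ with $\bar\mu>0$.

By Corollary 3.2, equality therefore holds exactly when $\gamma=\omega_2$, $\{\omega_1,\omega_2\}=\{\omega_{1b},\omega_{2b}\}$ and $|\omega_k-1|\leqslant\beta$. Since $\beta=(\bar\mu^2-\underline\mu^2)/(u+v)^2$ and $\underline\mu>0$, we have

$$0\leqslant\omega_{1b}-1\leqslant\beta<\omega_{2b}-1.$$

This selects (4.1). ∎

**Remark 4.1.** For fixed $\bar\mu$, the number $\beta$ decreases strictly as $\underline\mu$ increases. The minimum in Theorem 4.1 is thus strictly smaller than the value in [7], which uses $\underline\mu=0$. Consequently, when $\sigma(J)\subset(-1,1)$, the statement of [7, Theorem 4.2] about the spectral radius is true if and only if $A$ is balanced. Theorems 3.1 and 4.1 together give the optimum for every matrix (1.1) with $\sigma(J)\subset(-1,1)$.

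## References

[1] Y. Arjevani, *On Lower and Upper Bounds in Smooth Strongly Convex Optimization: A Unified Approach via Linear Iterative Methods*, M.Sc. Thesis, Hebrew University of Jerusalem, 2014; arXiv:1410.6387.

[2] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, On lower and upper bounds for smooth and strongly convex optimization problems, arXiv:1503.06833 (2015).

[3] G.H. Golub and J.E. de Pillis, Toward an effective two-parameter SOR method, in: D.R. Kincaid and L.J. Hayes, Eds., *Iterative Methods for Large Linear Systems* (Academic Press, 1990).

[4] A. Hadjidimos, A. Psimarni and A.K. Yeyios, On the convergence of the modified accelerated overrelaxation (MAOR) method, *Appl. Numer. Math.* **10** (1992) 115–127.

[5] A. Hadjidimos and A.K. Yeyios, Some recent results on the modified SOR theory, *Linear Algebra Appl.* **154/156** (1991) 5–21.

[6] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* **4** (5) (1964) 1–17.

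[7] Y. Song, On the convergence of the MAOR method, *J. Comput. Appl. Math.* **79** (1997) 299–317.

[8] P.J. Taylor, A generalisation of systematic relaxation methods for consistently ordered matrices, *Numer. Math.* **13** (1969) 377–395.

[9] A.K. Yeyios and A. Psimarni, Convergence analysis of the modified SOR (MSOR) method, *Internat. J. Comput. Math.* **35** (1990) 231–244.

[10] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).
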